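# Feedforward Networks with a Non-Polynomial Activation Function Need Not Be Universal, Even in Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Leshno, Lin, Pinkus and Schocken proved, under a mild regularity assumption, that networks with one hidden layer are universal approximators exactly when the activation function is not a polynomial. We ask whether anything beyond measurability is needed when approximation is required only in measure. We show that it is: a bound on the distribution of the values of the activation function makes non-polynomiality sufficient *if and only if* the bound forces local integrability. Under every weaker bound we construct a non-polynomial activation function whose networks cannot approximate any non-constant integrable function in measure. In particular, the $L^p$ approximation theorem fails for every $p<1$.

**Keywords:** Feedforward networks, Activation functions, Convergence in measure, Local integrability, $L^p$ approximation for $p<1$.

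## 1 Background

A processing-unit with weights $\mathbf w$, threshold $\theta$ and activation function $\sigma$ responds to an input $\mathbf x$ with the number $\sigma(\mathbf w\cdot\mathbf x+\theta)$. A basic problem is to decide for which $\sigma$ the linear combinations of such responses approximate every function of interest. Hornik, Stinchcombe and White (1989) showed that squashing functions approximate all measurable functions in measure. Hornik (1991) treated bounded non-constant activation functions. Polynomials were then identified as the obstruction.

**Theorem (Leshno, Lin, Pinkus and Schocken, 1993):** *Let $\sigma$ be locally bounded, and let the closure of its set of discontinuities have measure zero. Networks with one hidden layer approximate every continuous function in $L^\infty$ on compact sets if and only if $\sigma$ is not a polynomial (a.e.). The same condition characterizes density in $L^p$ on compact sets, $1\le p<\infty$.*

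If one settles for approximation in the mean, the assumption on the discontinuities can be removed.

**Theorem (Hornik, 1993):** *If $\sigma$ is measurable, locally bounded and not a polynomial (a.e.), then networks with one hidden layer are dense in $L^p$ on compact sets, $1\le p<\infty$.*

Pinkus (1999) surveys these results. Later extensions include weighted spaces on non-compact domains (Neufeld and Schmocker, 2024) and arbitrary non-zero activation functions in $L^2(R)$ (Schneider and Probst, 2025). In all this work $\sigma$ is locally integrable, so that it can be smoothed by convolution.

It is tempting to regard such assumptions as the price of the norm in which the error is measured. One would then expect that for convergence in measure, which makes sense for all measurable functions, non-polynomiality alone is enough. We know of no earlier treatment of this question.

In this paper we show that the expectation is false, and that failure begins immediately beyond local integrability. The weights, the thresholds and the number of units are unrestricted.

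## 2 Feedforward networks

We consider networks with $n$ inputs, one hidden layer and one linear output-unit. Such a network computes a finite sum

$$f(\mathbf x)=\sum_a c_a\,\sigma(\mathbf w_a\cdot\mathbf x+\theta_a),\qquad c_a,\theta_a\in R,\quad \mathbf w_a\in R^n .$$

The activation function $\sigma:R\to R$ is Borel measurable and finite everywhere. The linear space of all these sums is denoted $\Sigma_n$. It is invariant under affine changes of variable. The restriction of a member of $\Sigma_n$ to an affinely parametrized line belongs to $\Sigma_1$.

## 3 Definitions

We write $|E|$ for the Lebesgue measure of $E$. A *box* is a product of bounded intervals of positive length.

**Definition 1:** *A sequence $f_j$ converges to $g$* in measure *on a box $\Omega$ if $|\{\mathbf x\in\Omega:|f_j(\mathbf x)-g(\mathbf x)|>\delta\}|\to0$ for every $\delta>0$.*

This is implied by convergence almost everywhere, and by convergence in $L^p(\Omega)$ for any $0<p\le\infty$.

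**Definition 2:** *The space $\Sigma_n$ is* dense in measure *if, on every box, every real measurable function is a limit in measure of members of $\Sigma_n$.*

**Definition 3:** *A* tail bound *is a non-increasing function $\beta:[1,\infty)\to(0,\infty)$. The class $M_\beta$ consists of the Borel functions $\sigma$ such that for each bounded interval $J$ there is a constant $C$ with*

$$|\{t\in J:|\sigma(t)|>s\}|\le C\beta(s),\qquad s\ge1 .$$

Every $M_\beta$ contains all locally bounded Borel functions. For $\beta(s)=1/s$ we obtain local weak $L^1$, which is contained in $L^p_{loc}$ for every $p<1$.

## 4 Results

**Theorem 1:** *Let $\beta$ be a tail bound and $n\ge1$. Then $\Sigma_n$ is dense in measure for every $\sigma\in M_\beta$ that is not a polynomial (a.e.) if and only if*

$$\int_1^\infty\beta(s)\,ds<\infty .$$

Sufficiency is a routine adaptation of the argument of Leshno et al. The new assertion is necessity, which holds in the following strong form.

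**Theorem 2:** *Let $\beta$ be a tail bound with $\int_1^\infty\beta=\infty$, and let $0<\varepsilon<1$. There is a periodic $\sigma\in M_\beta$, not a polynomial (a.e.), with the following properties for every $n$.*

*(a) For every $f\in\Sigma_n$ and every $\mathbf k\in Z^n\setminus\{0\}$,*

$$\Big|\int_{[0,1]^n}e^{if(\mathbf x)}e^{-2\pi i\,\mathbf k\cdot\mathbf x}\,d\mathbf x\Big|\le\varepsilon .$$

*(b) If an integrable function on a box is a limit in measure of members of $\Sigma_n$, then it is constant (a.e.).*

It follows that the range of exponents in the classical $L^p$ theorem is exact.

**Proposition 3:** *Let $0<p<\infty$. Then $\Sigma_n$ is dense in $L^p([0,1]^n)$ for every $\sigma\in L^p_{loc}(R)$ that is not a polynomial (a.e.) if and only if $p\ge1$. One activation function is a counterexample for all $p<1$ and all $n$.*

## 5 Discussion and Conclusion

Theorem 2(a) says that no network is much better than a constant at reproducing its own input. To see this, let $\varepsilon=1/(2N)$. The Fejér kernel $\sum_{|k|<N}(1-|k|/N)e^{2\pi iku}$ is non-negative, and is at least $4N/\pi^2$ for $|u|\le\varepsilon$. Substitute $u=f(\mathbf x)-x_1$ and apply (a) to the networks $2\pi kf$. The integral over the cube is at most $3/2$, so

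$$|\{\mathbf x\in[0,1]^n:|f(\mathbf x)-x_1|\le\varepsilon\}|\le8\varepsilon\qquad\text{for every }f\in\Sigma_n .$$

A constant already achieves $2\varepsilon$.

The failure is caused by rare large values of $\sigma$. Indeed, $\arctan\sigma$ is universal in measure by Hornik's theorem. We obtain $\sigma$ as the limit of smooth functions

$$\sigma_j=\sigma_{j-1}\cdot(m_j\circ h_j)+b_j\circ h_j . \tag{1}$$

The factor $m_j$ is close to $1$ outside a small set, so the sequence converges. But $m_j$ has mean zero, so averaging over many units erases $\sigma_{j-1}$. The small term $b_j$ adds noise, which defeats large output weights. Finally, $h_j$ oscillates slightly at each of many scales, so a unit gains nothing by magnifying a short piece of the graph.

Several of these devices are classical. Correcting a function on a small set so as to cancel its averages goes back to Menshov (1916). Small increments over many scales appear in Kahane (1969), and the near-independence of lacunary terms appears in Salem and Zygmund (1947). Our main task is to obtain estimates that hold for all networks at once. The usual way to prove non-density, by an annihilating functional, is unavailable because $L^p[0,1]$ has trivial dual for $p<1$ (Day, 1940). For the unusual behavior of translation-invariant subspaces in this range, see de Leeuw (1976) and Aleksandrov (1981). Our subspace is also dilation-invariant, and it fails to be dense on every interval.

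Theorem 1 characterizes classes of activation functions, not individual ones. For example, $1/t$ is universal in measure by Step 1 below. Like the theorem of Leshno et al., our results concern one hidden layer. We do not know whether further layers restore density in measure for every measurable non-polynomial $\sigma$.

## 6 Proofs

Unmarked integrals and the supremum norm $\|\cdot\|$ refer to $x\in[0,1]$. We put

$$[u]=\sup_{k\in Z\setminus\{0\}}\Big|\int u(x)e^{2\pi ikx}\,dx\Big| .$$

This seminorm vanishes on constants, and $[u]\le\|u\|$. The letters $U,U_1,U_2,\dots$ denote independent uniform random variables on $R/2\pi Z$.

We use two known inequalities.

**Turán–Nazarov inequality** (Nazarov, 1993). *If $P$ is a linear combination of $N$ exponentials $e^{i\omega x}$ with real $\omega$, and $E\subset[0,1]$ has positive measure, then $\|P\|\le(C/|E|)^{N-1}\sup_E|P|$, with $C$ absolute.*

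**Van der Corput's lemma** (Stein, 1993, Chapter VIII). *Let $Z$ be real and smooth, with $|Z^{(k)}|\ge\lambda>0$ on an interval $J$, where $k\ge1$. If $k=1$, assume also that $Z'$ is monotone. Then $|\int_Je^{iZ}|\le C_k\lambda^{-1/k}$.*

**Definition 4:** *A* unit *is a map $\ell(x)=wx+\theta$ with $w\ge0$. We set*

$$d(\ell,\ell')=\max\{|w-w'|,\ \operatorname{dist}(\theta-\theta',\pi Z)\}.$$

*In a finite family of units $(\ell_a)$, with repetitions allowed, a set $A$ of indices is* $r$-isolated *if $w_a\ge r$ for all $a\in A$, and $d(\ell_a,\ell_{a'})\ge r$ whenever $a\in A$ and $a'\notin A$.*

The activation functions we construct are even and $\pi$-periodic, so the restriction $w\ge0$ loses nothing.

**Definition 5:** *A function $\varphi:R\to\mathbb C$ is* admissible *if $\varphi(s)=\int_Re^{ics}\,d\mu(c)$ for a complex measure $\mu$ of total variation at most $1$.*

### Proof of Theorems 1 and 2

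Steps 1 and 2 prove sufficiency and reduce the rest to one inequality. Steps 3–7 supply the ingredients of (1), and Steps 8 and 9 assemble them.

**Step 1.** *Let $V$ be the closure in measure of $\Sigma_1$ on $[0,1]$. If $g\in V$ is integrable and is not a polynomial of degree less than $k$ (a.e.), then $x^k\in V$. Consequently, $\Sigma_n$ is dense in measure whenever $\sigma$ is integrable and non-polynomial on some bounded interval.*

We follow Leshno et al. Choose a smooth mollifier $\phi$ and a point $\theta$ such that $G=g*\phi$ is defined near $\theta$ and $G^{(k)}(\theta)\ne0$. This is possible because the $k$th distributional derivative of $g$ is non-zero on $(0,1)$.

For small $w\ne0$ and $y\in\operatorname{supp}\phi$, the function $g(wx+\theta-y)$ lies in $V$. It depends continuously on $y$ in $L^1[0,1]$. Taking Riemann sums gives $G(wx+\theta)\in V$, and this extends to $w=0$ by continuity. Difference quotients of order $k$ in $w$ now give $x^kG^{(k)}(\theta)\in V$.

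For the consequence, take for $g$ a rescaled restriction of $\sigma$. Then $V$ contains all polynomials. By affine invariance, each power $(\mathbf w\cdot\mathbf x)^k$ with $\mathbf w\ne0$ is approximable in measure on every box. These powers span the polynomials, which are dense in measure. ∎

If $\int_1^\infty\beta<\infty$, then $M_\beta\subset L^1_{loc}$. This proves sufficiency in Theorem 1. Necessity follows from Theorem 2.

**Step 2.** *If $[e^{if}]\le\varepsilon<1$ for all $f\in\Sigma_1$, then (a) and (b) of Theorem 2 hold.*

For (a), integrate first in a coordinate in which $\mathbf k$ is non-zero.

Next, $2\pi x\notin V$, because $f_j\to2\pi x$ in measure would imply $\int e^{if_j}e^{-2\pi ix}\to1$. By Step 1 with $k=1$, every integrable member of $V$ is constant.

Now let $f_j\in\Sigma_n$ converge in measure to an integrable $g$ on a box. Pass to a subsequence converging a.e. By Fubini's theorem and the case $n=1$, the function $g$ is a.e. constant on almost every segment of the box parallel to a coordinate axis. Its distributional gradient therefore vanishes, which proves (b). ∎

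**Step 3.** *Let $\Phi=\cos\ell+\cos\ell'$ for units with slopes $w\ge w'$. Put $W=\max(1,w)$ and $D=\|\Phi'\|$, and let $0<r\le1$. The following hold, with $C$ absolute and $C_r$ depending only on $r$.*

*(a) The oscillation of $\Phi$ on $[0,1]$ is at most $CD/W$. If $w\ge r$, then $\|\Phi\|\le C_rD/W$.*

*(b) If $w\ge r$ and $d(\ell,\ell')\ge r$, then $D/W\ge1/C_r$.*

*(c) For each $\tau>0$ there is $M$, depending only on $\tau$, such that $|\int ue^{i\lambda\Phi}|\le\tau$ whenever $\lambda D\ge MW$ and $u\in C^1[0,1]$ satisfies $\|u\|\le1$ and $\|u'\|\le\lambda D/M$.*

Both $\Phi$ and $\Phi'$ solve

$$y''''+(w^2+w'^2)y''+w^2w'^2y=0. \tag{2}$$

Rescale any subinterval of $[0,1]$ of length $1/W$ to unit length. The parameters become $(w/W,w'/W)\in[0,1]^2$. By compactness of the parameters and of normalized initial data, the first three derivatives of a solution are bounded there by an absolute constant times its supremum. Hence

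$$\|\Phi^{(k+1)}\|\le CW^kD,\qquad k=1,2,3. \tag{3}$$

(a) Suppose $w\ge r$, so that $w\ge rW$. If $w'\ge w/2$, solve (2) for $y=\Phi$ and use (3) to get $\|\Phi\|\le C_rD/W$. If $w'<w/2$, use

$$\Phi'''+w'^2\Phi'=w(w^2-w'^2)\sin\ell,\qquad\|\sin\ell\|\ge\sin(r/2).$$

By (3) this gives $D/W\ge1/C_r$, which suffices since $\|\Phi\|\le2$. The oscillation bound follows by taking $r=1$ when $w\ge1$. It is trivial when $w<1$.

(b) Write $\Phi=2\cos\frac{\ell+\ell'}2\cos\frac{\ell-\ell'}2$. A cosine whose argument has slope at least $r/4$ is at least $1/C_r$ in modulus outside a subset of $[0,1]$ of measure $1/3$. This applies to the first factor. It also applies to the second if $w-w'\ge r/2$. Otherwise $\ell-\ell'$ stays at distance at least $r/2$ from $\pi Z$, and the second factor has modulus at least $\sin(r/4)$ throughout. Thus $\|\Phi\|$ is bounded below in terms of $r$, and (a) applies.

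(c) For $0<\delta<1$, put $G=\Phi'/(\Phi'^2+\delta^2D^2)$. The Turán–Nazarov inequality gives $|\{|\Phi'|\le\sqrt\delta D\}|\le C\delta^{1/6}$. Therefore

$$\int|1-G\Phi'|\le C\delta^{1/6}+\delta .$$

Also $\|G\|\le1/(\delta D)$, and $\|G'\|\le CW/(\delta^2D)$ by (3). Integration by parts gives

$$\Big|\int uG\Phi'e^{i\lambda\Phi}\Big|\le\frac{2\|G\|+\|u'\|\|G\|+\|G'\|}{\lambda}\le\frac{C}{\delta^2M}.$$

Choose $\delta$ and then $M$. ∎

**Step 4.** *For every integer $q\ge1$, every $0<r\le1$ and every $\tau>0$, there is a real, smooth, even, $\pi$-periodic function $h$ with the following property. Let $X=\sum_an_a\,h\circ\ell_a$ be a sum over at most $q$ units, with integers $|n_a|\le q$. Then:*

*(i) $\big|\int e^{iX}e^{i\xi x}-\int e^{iX}\int e^{i\xi x}\big|\le\tau$ for every real $\xi$.*

*(ii) $\big|\int e^{iX}\big|\le\tau$ if $\sum_{a\in A}n_a\ne0$ for some $r$-isolated set $A$.*

Take

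$$h(t)=\eta\sum_{\nu=1}^L\cos(\lambda_\nu\cos t),\qquad\eta=L^{-2/5},\qquad\lambda_\nu=B^{3\cdot2^\nu}.$$

We choose $L$ large and then $B$ large. Constants in $O(\cdot)$ depend only on $q$. The symbol $o(1)$ refers to $B\to\infty$ with $q,r,L$ fixed, and is uniform in the units, the $n_a$ and $\xi$.

Write $X=\eta\sum_\nu X_\nu$, where $X_\nu=\sum_an_a\cos(\lambda_\nu\cos\ell_a)$. Set

$$T_\nu=1+i\eta X_\nu-\tfrac12\eta^2X_\nu^2=e^{i\eta X_\nu}+O(\eta^3).$$

Then $T_\nu$ is a combination, with coefficients $O(1)$, of the functions $e^{i\lambda_\nu\Phi}$, where $\Phi$ runs over the list

$$0,\qquad\pm\cos\ell_a,\qquad\pm\cos\ell_a\pm\cos\ell_{a'} .$$

Each of these $O(1)$ phases has the form in Step 3: a sign is absorbed by adding $\pi$ to a threshold, and a missing term is $\cos(\pi/2)$. Let $D_\Phi,W_\Phi$ be the corresponding numbers.

Call $\nu$ *bad* if one of the ratios

$$\frac{\lambda_\nu D_\Phi}{W_\Phi},\qquad\frac{\lambda_\nu D_\Phi}{|\xi|},\qquad\frac{\lambda_\nu D_\Phi}{\lambda_{\nu'}D_\Psi}\quad(\nu'\ne\nu)$$

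lies in $[1/B,B]$ for some listed phases $\Phi,\Psi$. Ratios with zero denominator are ignored. For a given $\Phi$, each of the first two possibilities occurs for at most one $\nu$. For given $\Phi,\Psi$, the third occurs for at most one pair $(\nu,\nu')$, because the non-zero integers $2^\nu-2^{\nu'}$ are distinct. Thus only $O(1)$ indices are bad. The others are *good*.

For good $\nu$, each phase is either *slow*, meaning $\lambda_\nu D_\Phi<W_\Phi/B$, or *fast*, meaning $\lambda_\nu D_\Phi>BW_\Phi$. By Step 3(a), slow exponentials are uniformly within $o(1)$ of constants. By Step 3(c), fast ones have integral $o(1)$. Hence, uniformly in $x$,

$$T_\nu=\int T_\nu+(\text{a combination of fast exponentials})+o(1).$$

Expand $e^{i\xi x}\prod_{\nu\text{ good}}T_\nu$ accordingly, and consider a term containing a fast exponential. Its fast factors have distinct indices $\nu$. Among their numbers $\lambda_\nu D_\Phi$ and the number $|\xi|$, the largest exceeds each of the others by a factor of at least $B$.

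If the largest is some $\lambda_\nu D_\Phi$, apply Step 3(c) with $M=B/L$, taking for $u$ the product of the other exponentials. If the largest is $|\xi|$, then $|\xi|\ge B$, and integration by parts bounds the integral of the product of exponentials by $(L+2)/B$. In both cases the term has integral $o(1)$.

The number of terms and their coefficients are bounded independently of $B$. Restoring the bad indices costs $O(\eta)$, and restoring the Taylor remainders costs $O(L\eta^3)$. We obtain

$$\int e^{iX}e^{i\xi x}=\Gamma\int e^{i\xi x}+O(L^{-1/5})+o(1),\qquad\Gamma=\prod_{\nu=1}^L\int e^{i\eta X_\nu}. \tag{4}$$

Since $\Gamma$ does not depend on $\xi$, comparison with $\xi=0$ proves (i).

For (ii), take $\xi=0$, fix a good $\nu$, and put $f_a=\cos(\lambda_\nu\cos\ell_a)$. Let $a\in A$. Since $\|\cos\ell_a\|\ge\sin(r/2)$, Step 3(a) shows that $\cos\ell_a$ and $2\cos\ell_a$ are fast for large $B$. Hence

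$$\int f_a=o(1),\qquad\int f_a^2=\tfrac12+o(1).$$

For any other index $a'$ there are two possibilities.

- Both phases $\cos\ell_a\pm\cos\ell_{a'}$ are fast. Then $\int f_af_{a'}=o(1)$. By Step 3(b), this is the case whenever $a'\notin A$ and $B$ is large.
- One of them is slow. Then $\|f_a-f_{a'}\|=o(1)$, by the second assertion of Step 3(a).

Thus for $a,a'\in A$, the $L^2$ distance between $f_a$ and $f_{a'}$ is either $o(1)$ or $1+o(1)$. For large $B$, having distance less than $1/2$ is an equivalence relation on $A$. On some class the integers $n_a$ have non-zero sum. For $a$ in that class, $|\int X_\nu f_a|\ge\frac12-o(1)$.

Since $|f_a|\le1$ and $\int f_a=o(1)$, the variance of $X_\nu$ is at least $1/5$ for large $B$. Therefore

$$\Big|\int e^{i\eta X_\nu}\Big|\le1-\eta^2/10+O(\eta^3)$$

for all but $O(1)$ indices $\nu$. As $L\eta^2=L^{1/5}\to\infty$, the product $\Gamma$ is as small as we wish. Now (4) gives (ii). ∎

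Applying (ii) to the single unit $\ell(x)=\pi x$ bounds the first $q$ Fourier coefficients of the distribution of $h$ modulo $2\pi$. By Weyl's criterion, increasing $q$ and decreasing $\tau$ makes this distribution arbitrarily close to uniform, uniformly over arcs. We express this by saying that $h$ can be taken *nearly equidistributed*.

**Step 5.** *Given $0<\alpha,r\le1$ and $\Lambda,\delta>0$, the function $h$ of Step 4, for all sufficiently large $q$ and sufficiently small $\tau$, has the following property.*

*Let $(\ell_a)$ be any finite family of units, partitioned into sets $A_0,A_1,\dots,A_P$, of which $A_1,\dots,A_P$ are $r$-isolated. Let $\psi_a$ be functions on $(R/\pi Z)\times(R/2\pi Z)$ with $|\psi_a|\le1$, whose $\alpha$-Hölder seminorms $H_a$ satisfy $\sum H_a\le\Lambda$. Put $V_a=0$ for $a\in A_0$, and $V_a=U_\kappa$ for $a\in A_\kappa$, $\kappa\ge1$. Then the functions*

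$$F(x)=\prod_a\psi_a\big(\ell_a(x),h(\ell_a(x))\big),\qquad\widetilde F(x)=\int_0^1\mathbb E\prod_a\psi_a\big(\ell_a(x),h(\ell_a(y))+V_a\big)\,dy$$

*satisfy $[F-\widetilde F]\le\delta$.*

We use the maximum metric on the torus. Write $\psi_a=\psi_a(0,0)+H_a\chi_a$, where $|\chi_a|\le4$ and $\chi_a$ has Hölder seminorm at most $1$. In the expansion of $\prod_a\psi_a(t_a,v_a)$, the coefficients of the terms with $k$ factors $\chi_a$ have absolute sum at most $\Lambda^k/k!$.

Discard the terms with large $k$, and replace each $\chi_a$ by a Fejér mean of large order. These means converge uniformly over the Hölder ball. We thereby approximate the product within $\delta/4$, for all values of the variables, by a combination of characters

$$\prod_{a\in J}e^{i(2k_at_a+n_av_a)},\qquad\#J\le q,\quad|n_a|\le q,$$

whose coefficients have absolute sum at most $M$. Here $q$ and $M$ depend only on $\alpha,\Lambda,\delta$, and not on the number of units.

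Substitute one such character into the formulas for $F$ and $\widetilde F$, and integrate against $e^{2\pi ikx}$. Put $X=\sum_{a\in J}n_a\,h\circ\ell_a$. Up to a common unimodular constant, the first integral is $\int e^{iX}e^{i\xi x}$ for some real $\xi$. The second is $\int e^{iX}\int e^{i\xi x}$ if $\sum_{a\in J\cap A_\kappa}n_a=0$ for all $\kappa\ge1$, and is zero otherwise.

By Step 4 the two integrals differ by at most $2\tau$. It suffices to take $\tau\le\delta/(4M)$. ∎

The next step is where the mean-zero multiplier is used. After averaging, a factor can depend appreciably on its argument only by losing modulus.

**Step 6.** *Let $m$ be a real even trigonometric polynomial of degree at most $N$, $N\ge1$, with mean zero. Let $b(v)=\gamma\sum_{k=1}^N\sin kv$ with $\gamma>0$. Let $S\ge1$ and $\alpha=1/(2N+1)$. There is $C^*>0$, depending only on $m,b,S$, with the following property. For any finitely many admissible $\varphi_a$ and real $v_a$, the function*

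$$\widetilde\varphi(s)=\mathbb E\prod_a\varphi_a\big(s\,m(v_a+U)+b(v_a+U)\big)$$

*is admissible, and its $\alpha$-Hölder seminorm $H(\widetilde\varphi)$ on $[-S,S]$ satisfies*

$$\sup_{|s|\le S}|\widetilde\varphi(s)|+H(\widetilde\varphi)/C^*\le1. \tag{5}$$

Constants $c,C>0$ in this proof depend only on $m,b,S$. First, a non-zero real trigonometric polynomial $Z$ of degree at most $N$ and mean zero satisfies

$$|\mathbb Ee^{iZ(U)}|\le C\|Z\|_2^{-1/(2N)},\qquad|\mathbb Ee^{iZ(U)}|\le1-c\min(1,\|Z\|_2^2), \tag{6}$$

where $\|Z\|_2^2=\mathbb EZ(U)^2$.

Indeed, invertibility of a Vandermonde matrix gives $\max_{1\le k\le2N}|Z^{(k)}(v)|\ge c\|Z\|_2$ at every $v$. The derivatives of order at most $2N+1$ are bounded by $C\|Z\|_2$, and $Z''$ has at most $2N$ zeros. So the circle splits into boundedly many arcs on which van der Corput's lemma applies. This gives the first bound. The second follows from the first for large $\|Z\|_2$, from Taylor's formula for small $\|Z\|_2$, and from compactness in between.

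Now suppose $\varphi_a(s)=e^{ic_as}$. Then $\widetilde\varphi(s)=\mathbb Ee^{iZ_s(U)}$, where

$$Z_s(v)=\sum_{0<|k|\le N}\big(s\,\widehat m(k)+\widehat b(k)\big)\zeta_ke^{ikv},\qquad\zeta_k=\sum_ac_ae^{ikv_a}.$$

Since $Z_s$ is real and affine in $s$, the function $\widetilde\varphi$ is admissible. Put $\rho=\max_{0<|k|\le N}|\zeta_k|$. Each $\widehat m(k)$ is real, while each $\widehat b(k)$ in the sum is non-zero and purely imaginary. Hence, for $|s|\le S$,

$$\|Z_s\|_2\ge c\rho,\qquad|Z_s|+|\partial_sZ_s|\le C\rho .$$

By (6), $|\widetilde\varphi(s)|\le1-c\min(1,\rho^2)$. Because $\partial_sZ_s$ has mean zero,

$$|\widetilde\varphi'(s)|=\big|\mathbb E\big(\partial_sZ_s\,(e^{iZ_s}-1)\big)\big|\le C\rho\min(1,\rho).$$

For $\rho\le1$ this gives $H(\widetilde\varphi)\le C\rho^2$. For $\rho>1$, together with (6), it gives

$$|\widetilde\varphi(s)-\widetilde\varphi(s')|\le C\min\big(\rho|s-s'|,\ \rho^{-1/(2N)}\big)\le C|s-s'|^\alpha .$$

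Thus $H(\widetilde\varphi)\le C\min(1,\rho^2)$, and (5) follows.

In general, $\widetilde\varphi$ is an integral of the functions just treated against a product measure of total variation at most $1$. This preserves admissibility. It also preserves (5), whose left side is a norm. ∎

From now on $\int_1^\infty\beta=\infty$. Multiplying by a constant, we assume $\beta\le1$.

**Step 7.** *For every $S\ge1$ and $0<\delta<1$ there is an even trigonometric polynomial $K\ge0$ with mean one such that*

$$\mathbb P\{SK(U)>\delta s/2\}\le\delta\beta(s)/2,\qquad s\ge1 .$$

Put $\kappa=\delta/(4S)$. For $|v|\le\pi$ define

$$G(v)=\kappa\,\big|\{s\ge1:\delta\beta(s)/2>|v|/\pi\}\big|\in[0,\infty].$$

Then $\mathbb P\{G(U)>\kappa s\}\le\delta\beta(s)/2$ for $s\ge1$. By Fubini's theorem, $G$ has infinite mean. Being even and monotone on $[0,\pi]$, it is a.e. the increasing limit of continuous, even, non-negative minorants. Scaling one of them down gives such a minorant $K_0$ with mean one.

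Let $K$ be a Fejér mean of $K_0$ with $|K-K_0|\le\kappa$. For $s\ge1$, the inequality $K>2\kappa s$ implies $G>\kappa s$, as required. ∎

We now fix all the data in (1) except the functions $h_j$. It is essential that these choices do not depend on any $h_j$.

Start with $S_0=1$ and $\delta_1=1/8$. Given $S_{j-1}$ and $\delta_j$, take $K_j$ from Step 7 and put $m_j=1-K_j$. Take $b_j$ as in Step 6 for $m_j$, with $|b_j|\le\delta_j/2$. Set

$$S_j=1+S_{j-1}\max|m_j|+\max|b_j| .$$

Once $b_1$ is chosen, fix $0<\delta_*<1/8$ such that each of the events $b_1(U)>\delta_*$ and $b_1(U)<-\delta_*$ has probability greater than $2\delta_*$. Use $\delta_j=2^{-j}\delta_*$ for $j\ge2$.

Put $\varepsilon_j=2^{-j-2}\varepsilon$. For $j\ge0$, let $\alpha_j$ and $C_j^*$ be given by Step 6 for $m_{j+1},b_{j+1},S_j$. Write $|\varphi|_j$ for the $\alpha_j$-Hölder seminorm on $[-S_j,S_j]$. Choose $\Lambda_j$ with

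$$\Lambda_j\ge2jS_j,\qquad e^{-\Lambda_j/C_j^*}\le\varepsilon_{j+1}. \tag{7}$$

Let $\sigma_0=0$, and define $\sigma_j$ by (1), with $h_j$ to be taken from Step 4. Each $\sigma_j$ is smooth, even and $\pi$-periodic, and $|\sigma_j|\le S_j$. Define

$$Q_j=\sup\Big[\prod_a\varphi_a\circ\sigma_j\circ\ell_a\Big],$$

where the supremum is over all finite families of units $\ell_a$ and admissible functions $\varphi_a$ with $\sum_a|\varphi_a|_j\le\Lambda_j$. Clearly $Q_0=0$.

**Step 8.** *Given $h_1,\dots,h_{j-1}$, we can choose $h_j$, as nearly equidistributed as we wish, so that $Q_j\le Q_{j-1}+4\varepsilon_j$.*

For a family in the definition of $Q_j$, put

$$\psi_a(t,v)=\varphi_a\big(\sigma_{j-1}(t)m_j(v)+b_j(v)\big).$$

The inner function is Lipschitz and takes values in $[-S_j,S_j]$. So the $\alpha_j$-Hölder seminorms $H_a$ of the $\psi_a$ satisfy $\sum H_a\le\Lambda$, where $\Lambda$ depends neither on the family nor on $h_j$.

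Choose $\rho>0$ with $\pi/\rho$ an integer, and then $0<r\le1$, so that

$$\Lambda(2\rho)^{\alpha_j}\le\varepsilon_j,\qquad16r\Lambda/\rho\le\varepsilon_j .$$

Take $h_j$ from Step 5 for $\alpha_j,r,\Lambda,\varepsilon_j$. We must estimate $[F]$, where $F=\prod_a\psi_a(\ell_a,h_j\circ\ell_a)$. We make three replacements, each at a cost of at most $\varepsilon_j$.

*First, we separate the units into groups.* For $z\in[0,\rho)$, cut $[0,\infty)\times(R/\pi Z)$ into cells along the lines $w\in z+\rho Z$ and $\theta\in z+\rho Z$. Call an index *marginal* if its unit is within $r$ of one of these lines. For uniformly random $z$, each index is marginal with probability at most $4r/\rho$. We may therefore fix $z$ so that the marginal $H_a$ sum to at most $4r\Lambda/\rho$.

Replacing the marginal $\psi_a$ by $\psi_a(0,0)$ changes $F$ uniformly by at most $\varepsilon_j$. These constant factors have modulus at most $1$, so for an upper bound we may omit them. Let $A_0$ consist of the remaining indices with $w_a<z$. Group the other remaining indices by cells into non-empty sets $A_1,\dots,A_P$. Each of the latter is $r$-isolated in the remaining family.

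*Second, we apply Step 5.* This replaces the product by $\widetilde F$.

*Third, we merge the units in each group.* Choose one unit $\ell^\kappa$ from each $A_\kappa$, $\kappa\ge1$. In the first argument of $\psi_a$ in $\widetilde F$, replace $\ell_a(x)$ by $\ell^\kappa(x)$ if $a\in A_\kappa$, and by $\theta_a$ if $a\in A_0$. The argument moves by at most $2\rho$ modulo $\pi$. The uniform error is therefore at most $\Lambda(2\rho)^{\alpha_j}\le\varepsilon_j$.

Since the $U_\kappa$ are independent, the resulting function is an average over $y\in[0,1]$ of functions

$$F_y(x)=c(y)\prod_{\kappa=1}^P\widetilde\varphi_{\kappa,y}\big(\sigma_{j-1}(\ell^\kappa(x))\big),\qquad|c(y)|\le1 .$$

Here $c(y)$ is the contribution of $A_0$. The function $\widetilde\varphi_{\kappa,y}$ is the admissible function of Step 6 formed from the indices $a\in A_\kappa$, with $v_a=h_j(\ell_a(y))$.

Fix $y$. If $\sum_\kappa|\widetilde\varphi_{\kappa,y}|_{j-1}\le\Lambda_{j-1}$, then $[F_y]\le Q_{j-1}$ by definition. Otherwise (5) and (7) give

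$$\|F_y\|\le\exp\Big(-\sum_\kappa|\widetilde\varphi_{\kappa,y}|_{j-1}/C^*_{j-1}\Big)\le\varepsilon_j .$$

In either case $[F_y]\le Q_{j-1}+\varepsilon_j$. Average over $y$ and add the three errors. ∎

**Step 9.** *The $h_j$ can be chosen so that $\sigma_j$ converges a.e. to a periodic non-polynomial $\sigma\in M_\beta$, with $[e^{if}]\le\varepsilon$ for every $f\in\Sigma_1$.*

For functions of $t$, let $\mathbb P$ denote normalized Lebesgue measure on $[0,\pi]$. By (1),

$$|\sigma_j-\sigma_{j-1}|\le S_{j-1}\,K_j\circ h_j+\delta_j/2 .$$

For fixed $j$, the sets $\{S_{j-1}K_j>\delta_js/2\}$ are unions of boundedly many arcs, and they are empty for large $s$. Also, $\beta$ is bounded away from zero on bounded intervals. By Step 7, we may therefore take $h_j$ in Step 8 so nearly equidistributed that

$$\mathbb P\{|\sigma_j-\sigma_{j-1}|>\delta_js\}\le\delta_j\beta(s),\qquad s\ge1. \tag{8}$$

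Since $\sigma_1=b_1\circ h_1$, we may also arrange that $\sigma_1>\delta_*$ and $\sigma_1<-\delta_*$ each have probability greater than $\delta_*$.

By (8) with $s=1$ and the Borel–Cantelli lemma, $\sigma_j$ converges a.e. to a finite limit. Let $\sigma$ be this limit where it exists, and $0$ elsewhere. Then $\sigma$ is Borel, even and $\pi$-periodic. Since $\sum\delta_j<1$, (8) gives $\mathbb P\{|\sigma|>s\}\le\beta(s)$ for $s\ge1$. Hence $\sigma\in M_\beta$.

Moreover, $|\sigma-\sigma_1|\le\delta_*/2$ outside a set of probability at most $\delta_*/2$. So $\sigma$ takes both signs on sets of positive measure. Being periodic and non-constant, it is not a polynomial (a.e.).

Finally, let $f=\sum_ac_a\,\sigma\circ\ell_a$. Units of slope zero only multiply $e^{if}$ by a unimodular constant, so we may omit them. The functions $\varphi_a(s)=e^{ic_as}$ are admissible, with $|\varphi_a|_j\le2S_j|c_a|$. By (7) and Step 8, for every $j\ge\sum_a|c_a|$,

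$$\Big[\exp\Big(i\sum_ac_a\,\sigma_j\circ\ell_a\Big)\Big]\le Q_j\le4\sum_{k\ge1}\varepsilon_k=\varepsilon .$$

Since $\sigma_j\circ\ell_a\to\sigma\circ\ell_a$ a.e., dominated convergence, applied to each Fourier coefficient, gives $[e^{if}]\le\varepsilon$. ∎

Steps 2 and 9 prove Theorem 2, and with it Theorem 1.

### Proof of Proposition 3

For $p\ge1$, translation is continuous in $L^p$, and Riemann sums of continuous $L^p$-valued functions converge. Step 1 therefore applies with $L^p$ closures in place of closures in measure.

For $p<1$, take $\sigma$ from Theorem 2 with $\beta(s)=1/s$. It belongs to $L^p_{loc}$ for every $p<1$. Convergence in $L^p$ implies convergence in measure, so by Theorem 2(b) the function $x_1$ is not in the closure of $\Sigma_n$. ∎

## 7 References

Aleksandrov, A.B. (1981). Essays on non locally convex Hardy classes. In *Complex Analysis and Spectral Theory*, Lecture Notes in Mathematics **864**, 1–89.

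Day, M.M. (1940). The spaces $L^p$ with $0<p<1$. *Bull. Amer. Math. Soc.*, **46**, 816–823.

de Leeuw, K. (1976). The failure of spectral analysis in $L^p$ for $0<p<1$. *Bull. Amer. Math. Soc.*, **82**, 111–114.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, **4**, 251–257.

Hornik, K. (1993). Some new results on neural network approximation. *Neural Networks*, **6**, 1069–1072.

Hornik, K., Stinchcombe, M. and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, **2**, 359–366.

Kahane, J.-P. (1969). Trois notes sur les ensembles parfaits linéaires. *Enseignement Math.*, **15**, 185–192.

Leshno, M., Lin, V.Ya., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, **6**, 861–867. Also Working Paper STERN IS-92-13 (1992).

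Menshov, D. (1916). Sur l'unicité du développement trigonométrique. *C. R. Acad. Sci. Paris*, **163**, 433–436.

Nazarov, F.L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, **5**(4), 3–66.

Neufeld, A. and Schmocker, P. (2024). Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, **8**, 143–195.

Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. *Proc. Nat. Acad. Sci. USA*, **33**, 333–338.

Schneider, C. and Probst, S. (2025). Improved universal approximation with neural networks studied via affine-invariant subspaces of $L_2(R^n)$. arXiv:2504.02445.

Stein, E.M. (1993). *Harmonic Analysis.* Princeton University Press.
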